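# Penalized Likelihood Needs Doubly Exponentially Many Samples for Cyclic Linear Gaussian Models with Two Latent Confounders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples penalized likelihood needs to recover a linear Gaussian causal model when the candidate graphs may contain cycles and exogenous latent confounders. Khorasani et al. (2026) prove, under an identification assumption, that global minimizers of their score are consistent up to marginal quasi-equivalence. We show that this convergence can take doubly exponentially many samples. We construct acyclic graphs with $p$ observed variables and two latent variables for which the assumption holds at almost every parameter value. For random coefficients bounded away from zero, every global minimizer is nevertheless wrong, with probability $1-e^{-\Omega(p)}$, at each sample size between $2^{O(p)}$ and $2^{2^{\Omega(p)}}$. The same lower bound holds when the penalty is the model dimension. Conversely, doubly exponentially many samples in the size of the true graph suffice for their consistency theorem. To verify the assumption, we prove that it holds generically for graphs without redundant parameters in which each latent variable has five pure children. Four pure children are not enough.

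## 1 Introduction

Score-based causal discovery selects a graph by balancing likelihood against complexity. Its usual justification is a consistency theorem: for a fixed data-generating model, the best-scoring graph is eventually correct. Such a theorem does not say how long one must wait.

Consistency is known for cyclic models without confounding (Ghassami et al., 2020) and for several acyclic models with confounding (Ng et al., 2024; Asiaee et al., 2026). Khorasani et al. (2026) allow both cycles and explicit latent variables. They penalize the number of edges plus the number of latent variables, and they give a Bernoulli formulation with the same optimal graphs.

Their guarantee leaves two questions open. First, it has no rate. Second, its identification assumption can fail, and they verify it only for certain models that have a latent-free representation. Uniform rates are impossible because an edge can be arbitrarily weak. We therefore ask about typical parameters, drawn from the ranges used in their experiments. If the true graph and all candidates are acyclic and latent-free, $2^{\mathrm{poly}(p)}$ samples then suffice (Appendix B.2). We show that the larger candidate class costs a second exponential, even with exact global optimization.

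We make three contributions.

- We prove the identification assumption for a class of confounded graphs, against all cyclic and latent competitors. The condition asks for five pure children per latent variable, and this number is sharp (Section 4.1).
- We construct graphs in this class, with two latent variables, on which score minimization fails until the sample size reaches $2^{2^{\Omega(p)}}$. Neither a different penalty weight nor a dimension-based penalty helps (Sections 4.2 and 4.3).
- We prove a doubly exponential upper bound for every true graph (Section 4.4).

Appendix C compares these results with earlier work.

## 2 Problem Setting

### 2.1 Structural equations

A graph $G$ has $p\ge2$ observed vertices, $\ell(G)\le L_{\max}$ latent vertices and edge set $E(G)$. Latent vertices have no parents and at least two children. Cycles among observed vertices are allowed, but self-loops are not. The model is
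$$X=B^\top X+\Lambda^\top\eta+N,\qquad \eta\sim\mathcal N(0,I),\quad N\sim\mathcal N(0,\Omega),$$
where $\eta$ and $N$ are independent and $B,\Lambda$ are supported on $E(G)$. Fixing the latent variances at one loses no generality.

The parameter $\theta=(B,\Lambda,\Omega)$ has $p+|E(G)|$ coordinates. It is *admissible* if $\Omega=\operatorname{diag}(\omega_j)\succ0$ and $I-B$ is invertible. The observed covariance is then
$$\Sigma_G(\theta)=(I-B)^{-\top}(\Omega+\Lambda^\top\Lambda)(I-B)^{-1}.$$
We observe $n\ge p$ independent samples from $\mathcal N(0,\Sigma^*)$, where $\Sigma^*=\Sigma_{G^*}(\theta^*)$. Their uncentered sample covariance is $S_n$.

### 2.2 Typical parameters

Let $\nu$ be the following law on parameters. The coordinates are independent, edge coefficients are uniform on $[-0.8,-0.2]\cup[0.2,0.8]$, and noise variances are uniform on $[1,3]$. These are the ranges of Khorasani et al. (2026, Appendix D.1), without their rejection step on the spectral radius and condition number.

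A parameter is *generic* if its coordinates are algebraically independent over $\mathbb Q$. Almost every parameter is generic. All constants in $O(\cdot)$, $\Omega(\cdot)$ and $\Theta(\cdot)$ are absolute.

## 3 Marginal Equivalence and Score

We use the definitions of Khorasani et al. (2026). The family $\mathcal M(G)$ is the set of covariances generated by admissible parameters. Its closure among positive-definite matrices is $\overline{\mathcal M}(G)$, and its real Zariski closure is $V(G)$. The three sets have the same dimension, and $V(G)$ is irreducible (their Proposition 2). This dimension is at most $p+|E(G)|$.

Two graphs are *marginally quasi-equivalent*, written $G\cong G'$, if
$$\dim(\mathcal M(G)\cap\mathcal M(G'))=\dim\mathcal M(G)=\dim\mathcal M(G').$$
By irreducibility, this implies $V(G)=V(G')$.

Let $D(S\Vert\Sigma)$ be the Kullback–Leibler divergence from $\mathcal N(0,S)$ to $\mathcal N(0,\Sigma)$. Put
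$$\delta_n(G)=\inf_{\Sigma\in\overline{\mathcal M}(G)}D(S_n\Vert\Sigma),\qquad c(G)=|E(G)|+\ell(G).$$
We consider the two scores
$$s_n(G)=n\delta_n(G)+\lambda_nc(G),\qquad s_n^{\dim}(G)=n\delta_n(G)+\lambda_n\dim\mathcal M(G).$$
Unless stated otherwise, $\lambda_n=\frac12\log n$. Up to a term independent of $G$, the first is the score of Khorasani et al. and the second is the Bayesian information criterion.

Let $c^\dagger\le c(G^*)$ be the least complexity of a graph whose family equals $\mathcal M(G^*)$, and let
$$\mathcal G_0=\{G:\Sigma^*\in\overline{\mathcal M}(G),\ c(G)\le c^\dagger\}.$$
Their Theorem 4 states that all minimizers of $s_n$ lie in $\mathcal G_0$ with probability tending to one. Their *identification assumption* (Assumption 5) is that every member of $\mathcal G_0$ is quasi-equivalent to $G^*$. Together these give consistency up to quasi-equivalence.

## 4 Construction and Theory

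### 4.1 Identification from pure children

A *pure child* of a latent vertex is a child that has no other latent parent and no children. It may have arbitrary observed parents.

**Theorem 1 (Identification with five pure children).** *Suppose that $\dim\mathcal M(G^*)=p+|E(G^*)|$, that every latent vertex of $G^*$ has at least five pure children, and that $\theta^*$ is generic. Then, for every graph $G$,*
$$\Sigma^*\in\overline{\mathcal M}(G),\quad c(G)\le c(G^*)\quad\Longrightarrow\quad G\cong G^*,\quad c(G)=c(G^*).$$
*In particular, the identification assumption holds. Moreover, every graph quasi-equivalent to $G^*$ has complexity at least $c(G^*)$.*

The proof is in Appendix A.2. A dimension count alone is insufficient, because a competitor could give up a latent variable and spend the saving on an edge. We show that each latent variable given up costs at least two edges. Appendix B.1 gives a counterexample with four pure children.

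### 4.2 The graphs

Fix $k\ge1$ and let $m=Ak$, where $A$ is a large absolute constant chosen in Appendix A.4. The graph $G_k^*$ has two latent vertices $\eta_1,\eta_2$ and the following observed vertices.

- **Controls** $u_0,\dots,u_{3k}$, with $u_i\to u_j$ for all $i<j$. We write $u_*=u_{3k}$.
- A **collider** $v$, whose parents are all controls and both latent vertices.
- **Gadgets.** A *single* is one vertex $w$. A *pair* is two vertices with an edge $w\to w'$. There are $m$ singles of each type $\{1\},\{2\}$ and $m$ pairs of each type $\{1\},\{2\},\{1,2\}$. Each vertex in a gadget of type $T$ receives edges from all controls, from $\eta_h$ for $h\in T$, and from $v$ if $2\in T$.
- **Leaves** $z_1,\dots,z_k$, each with the single parent $u_*$.

There are no other edges. The graph is acyclic, $p=(8A+4)k+2$, and the singles are pure children. Deleting the leaves gives the *core* graph $G^\circ$, whose observed vector we denote by $X^\circ$.

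Every child of a latent vertex also has all controls as parents. We can therefore replace $\eta_1$ by $\xi_1=\eta_1+\sum_jx_ju_j$, and shift $\eta_2$ similarly, without changing the observed distribution. The shifts cost new edges into the controls. Each gadget can repay one edge, at the price of one equation on the shifts. A pair does this by becoming a feedback loop.

We choose the equations so that they perform repeated squaring, which forces $x_{3k}\ge2^{2^k}$. After rescaling, $\xi_1$ is then almost identical to $u_*$. A competitor can make a leaf a child of $\xi_1$ instead of $u_*$ with almost no change in fit.

### 4.3 A doubly exponential lower bound

**Theorem 2 (Lower bound).** *Each $G_k^*$ satisfies the hypotheses on the graph in Theorem 1. There is a constant $C$ such that, for all large $k$ and every $L_{\max}\ge2$, the following statements hold for a set of parameters $\theta^*$ of $\nu$-probability at least $1-e^{-k}$.*

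*(a) Some graph $H\not\cong G_k^*$, with the same numbers of edges and latent vertices as $G_k^*$, satisfies*
$$0<\inf_{\Sigma\in\mathcal M(H)}D(\Sigma^*\Vert\Sigma)\le2^{-2^{k-1}}.$$

*(b) For every $n$ with $2^{Ck}\le n\le2^{2^{k-1}}$ and every $\lambda_n\ge0$,*
$$\Pr\{\text{some global minimizer of }s_n\text{ is quasi-equivalent to }G_k^*\}\le2(3/4)^k.$$
*The same bound holds for $s_n^{\dim}$.*

The proof is in Appendices A.3–A.6. By Theorem 1, minimization of $s_n$ with $\lambda_n=\frac12\log n$ is consistent on these graphs for almost every parameter. Theorem 1 also shows that, outside the event in (b), no minimizer lies in $\mathcal G_0$. The bound therefore applies to both consistency results of Khorasani et al. By their Proposition 10, it applies to the optimal graphs of their Bernoulli objective as well.

### 4.4 A doubly exponential upper bound

**Theorem 3 (Upper bound).** *There is a constant $C$ with the following property. Let $G^*$ be any graph, let $r=p+c(G^*)$, and let $\zeta\in(0,1)$. For a set of parameters $\theta^*$ of $\nu$-probability at least $1-\zeta$, and for every*
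$$n\ge(2/\zeta)^{p^{Cr}},$$
*all global minimizers of $s_n$ lie in $\mathcal G_0$ with probability at least $1-\zeta$.*

The proof is in Appendix A.7. Consider true graphs with two latent variables that satisfy the identification assumption, and fix $\zeta=1/4$. Let $n_0$ be the worst-case sample size beyond which recovery holds in the sense of Theorem 3. Since $r=O(p^2)$, the two bounds give
$$\Omega(p)\le\log\log n_0\le O(p^2\log p)$$
for the values of $p$ in Section 4.2.

## 5 Conclusion

The consistency guarantee for cyclic Gaussian models with latent confounders extends to a broad class of confounded graphs. Its sample threshold is doubly exponential in the worst case over graphs, even for typical parameters and two latent variables.

The lower bound concerns score minimizers over unrestricted parameters, and it is not a bound for all estimators. The competing graph uses doubly exponentially large coefficients, and the true graph is dense. We leave open whether bounding the fitted coefficients restores a singly exponential threshold, and whether one latent variable is enough for the lower bound.

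## A Proofs

### A.1 Preliminary facts

**Dimension.** The *transcendence degree* of a real vector is the largest number of its entries that are algebraically independent over $\mathbb Q$. The dimension of a semialgebraic set defined over $\mathbb Q$ is the largest transcendence degree of its points. Indeed, each coordinate projection of the set either contains a ball or lies in the zero set of a nonzero rational polynomial.

For generic $\theta$, the matrix $\Sigma_G(\theta)$ has transcendence degree $\dim\mathcal M(G)$, because any rational polynomial relation among its entries holds at all parameters. We also use $\dim(\overline{\mathcal M}(G)\setminus\mathcal M(G))<\dim\mathcal M(G)$ (Coste, 2000, Proposition 3.16).

**Divergence.** If $\mu_i$ are the eigenvalues of $\Sigma^{-1}S$, then $D(S\Vert\Sigma)=\frac12\sum_i(\mu_i-1-\log\mu_i)$. Hence $D(S\Vert\cdot)$ has compact sublevel sets, and
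$$D(S\Vert\Sigma)=\Theta\big(\|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|_F^2\big)\tag{1}$$
whenever either side is below a small absolute constant.

**Lemma 4 (Noise forms).** *Let $(X,\xi)$ be a nondegenerate centered Gaussian vector indexed by the observed and latent vertices of $G$. For each observed $j$, let $f_j$ be a nonzero linear form in $X_j$ and the parents of $j$. If the variables $f_j$ and $\xi_h$ are all pairwise uncorrelated, then $\operatorname{Cov}(X)\in\overline{\mathcal M}(G)$.*

*Proof.* Rescale the $\xi_h$ to unit variance and write $f=QX+R\xi$. The vector $(f,\xi)$ is nondegenerate, so $Q$ is invertible. For small $t\ne0$, the matrix $Q+tI$ is invertible and has a nonzero diagonal. Divide each row of $(Q+tI)X^{(t)}=f-R\xi$ by its diagonal entry. The result is an admissible model on $G$, and $\operatorname{Cov}(X^{(t)})\to\operatorname{Cov}(X)$ as $t\to0$. ∎

### A.2 Proof of Theorem 1

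Suppose that $\Sigma^*\in\overline{\mathcal M}(G)$ and $c(G)\le c(G^*)$. Write
$$K=(\Sigma^*)^{-1},\quad d=p+|E(G^*)|,\quad e=|E(G)|-|E(G^*)|,\quad\ell=\ell(G),\quad\ell^*=\ell(G^*).$$
Let $e_O$ and $e_L$ count the edges of $G$ that leave observed and latent vertices, respectively.

**1. The precision matrix is a Gram matrix.** For an admissible parameter of $G$, define vectors in $\mathbb R^p\oplus\mathbb R^\ell$ by
$$q_i=\big((I-B)_{ij}/\sqrt{\omega_j}\big)_j\oplus0,\qquad\gamma_h=\big(-\Lambda_{hj}/\sqrt{\omega_j}\big)_j\oplus\mathbf e_h,$$
where $\mathbf e_h$ is a standard basis vector. The joint density is proportional to $\exp(-\frac12\|\sum_iX_iq_i+\sum_h\eta_h\gamma_h\|^2)$. Let $P$ be the orthogonal projection onto $\operatorname{span}(\gamma_h)^\perp$. Integrating out $\eta$ shows that the observed precision matrix has entries
$$\langle Pq_i,Pq_j\rangle=\langle q_i,q_j\rangle-\langle(I-P)q_i,(I-P)q_j\rangle.\tag{2}$$

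Let $J_i$ consist of $i$ and its children in $G$. Then $q_i$ lies in the coordinate subspace $\mathbb R^{J_i}$. The map $P$ is injective on $\mathbb R^p\oplus0$, so $P\mathbb R^{J_i}$ has dimension $|J_i|$. The orthogonal projection $\Pi_i$ onto this space is a rational function, over $\mathbb Q$, of the $e_L$ numbers $\Lambda_{hj}/\sqrt{\omega_j}$.

Take a sequence of parameters whose covariances tend to $\Sigma^*$. The vectors $Pq_i$ are bounded, since $\|Pq_i\|^2\to K_{ii}$. Along a subsequence, each $\Pi_i$ converges to the projection onto a subspace $F_i$ of dimension $|J_i|$, and $Pq_i\to v_i\in F_i$. Thus $K_{ij}=\langle v_i,v_j\rangle$. Taking limits of common unit vectors also gives
$$J_i\cap J_j\ne\varnothing\quad\Longrightarrow\quad F_i\cap F_j\ne\{0\}.\tag{3}$$

**2. All but $e$ vertices are free.** Let $\mathbb F$ be the field generated by the entries of the limiting projections. Any $e_L+1$ rational functions of $e_L$ variables satisfy a nonzero polynomial relation over $\mathbb Q$, and this relation survives the limit. So $\mathbb F$ has transcendence degree at most $e_L$.

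Choose a basis of each $F_i$ among the columns of its projection matrix. In these bases, the vectors $v_i$ have $p+e_O$ coordinates in total. The matrix $K$ has transcendence degree $d$, so at least $d-e_L=p+e_O-e$ of these coordinates are algebraically independent over $\mathbb F$. In particular, $e\ge0$.

Fix such a set of coordinates, and call $i$ *free* if it contains all coordinates of $v_i$. At most $e$ vertices are not free. A rational polynomial relation among entries $K_{ij}$ with free indices is a polynomial relation over $\mathbb F$ among algebraically independent numbers. It therefore remains true when each $v_i$ is replaced by an arbitrary vector in $F_i$.

**3. Free pure children have disjoint sets $J_a$.** Apply (2) to $G^*$. If $a\ne b$ are pure children of the latent vertices $h(a)$ and $h(b)$, then
$$K_{ab}=-\mu_a\mu_bW_{h(a)h(b)}.\tag{4}$$
Here $\mu_a=\Lambda^*_{h(a)a}/\omega_a^*\ne0$, and $W\succ0$ is the inverse Gram matrix of the vectors $\gamma_h$ of $G^*$.

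Call a latent vertex of $G^*$ *intact* if at least four of its pure children are free. A vertex that is not intact has at least two pure children that are not free. Hence at least $\ell^*-e/2$ latent vertices are intact.

Let $a$ be a free pure child of an intact vertex $h$, and let $b\ne a$ be any free pure child. Choose three further free pure children $a_1,a_2,a_3$ of $h$, with $a_1,a_2\ne b$. Equation (4) gives
$$K_{ab}K_{a_1a_2}=K_{aa_2}K_{ba_1},\qquad K_{aa_1}K_{a_2a_3}=K_{aa_2}K_{a_1a_3}.$$
Let $f\in F_a\cap F_b$. By Step 2, we may substitute $f$ for $v_a$ and $v_b$ in the first relation, and for $v_a$ in the second:
$$\|f\|^2K_{a_1a_2}=\langle f,v_{a_2}\rangle\langle f,v_{a_1}\rangle,\qquad\langle f,v_{a_1}\rangle K_{a_2a_3}=\langle f,v_{a_2}\rangle K_{a_1a_3}.$$
Consequently,
$$\|f\|^2K_{a_1a_2}K_{a_2a_3}K_{a_1a_3}=\langle f,v_{a_2}\rangle^2K_{a_1a_3}^2\ge0.$$
By (4), the product of the three entries on the left is $-(\mu_{a_1}\mu_{a_2}\mu_{a_3})^2W_{hh}^3<0$. Thus $f=0$, and (3) gives $J_a\cap J_b=\varnothing$.

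**4. Counting.** Choose disjoint sets $T,T'$, each consisting of one free pure child of every intact vertex. By Step 3, $\langle q_a,q_b\rangle=0$ for $a\in T$ and $b\in T'$ at every parameter of $G$. Since $I-P$ has rank $\ell$, equation (2) and a passage to the limit give $\operatorname{rank}K_{T,T'}\le\ell$. By (4), this rank equals $|T|$. Hence $\ell\ge\ell^*-e/2$.

The inequality $c(G)\le c(G^*)$ now gives $0\le e\le\ell^*-\ell\le e/2$. So $e=0$ and $\ell=\ell^*$.

It follows that $\dim\mathcal M(G)\le d$. The matrix $\Sigma^*$ has transcendence degree $d$, so it does not lie in $\overline{\mathcal M}(G)\setminus\mathcal M(G)$. It therefore lies in $\mathcal M(G)\cap\mathcal M(G^*)$, which must have dimension $d$. This proves $G\cong G^*$.

Finally, let $G'\cong G^*$. The intersection of their families contains a matrix of transcendence degree $d$, and any parameter of $G^*$ that generates this matrix is generic. The implication just proved, applied at that parameter, excludes $c(G')<c(G^*)$. ∎

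### A.3 A local inverse for the core

In an acyclic model with two latent vertices, coefficients of magnitude at most one and variances in $[1/2,4]$, every total effect is at most $2^{p+2}$ in magnitude. The joint covariance of $(X,\eta)$ and its inverse therefore have norm $2^{O(p)}$. We use this bound throughout.

**Lemma 5 (Local inverse).** *We have $\dim\mathcal M(G_k^*)=p+|E(G_k^*)|$. For every $\varepsilon\in(0,0.01)$ there is also a constant $C_\varepsilon$ with the following property. Let $\theta^*$ be a core parameter in the support of $\nu$. If $\Sigma\in V(G^\circ)$ and $\|\Sigma-\Sigma_{G^\circ}(\theta^*)\|_F\le2^{-C_\varepsilon p}$, then $\Sigma=\Sigma_{G^\circ}(\theta)$ for some $\theta$ with $\|\theta-\theta^*\|_\infty\le\varepsilon$.*

*Proof.* Choose singles $a_1,a_2,a_3$ of type $\{1\}$ and $b_1,b_2,b_3$ of type $\{2\}$. For this proof, let the latent variances vary, and fix the loadings of $a_1,b_1$ at their true values $\alpha,\alpha'$. Write $[\cdot,\cdot]$ for covariance conditional on the controls. The latent variables are independent of the controls, so $[\eta_h,\cdot]=\operatorname{Cov}(\eta_h,\cdot)$.

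Singles have no children. Hence, for every observed $w\ne a_1$,
$$[\eta_1,w]=\frac{[a_1,w]}{\alpha},\qquad\operatorname{Var}\eta_1=\frac{[\eta_1,a_2][\eta_1,a_3]}{[a_2,a_3]},\qquad[\eta_1,a_1]=\alpha\operatorname{Var}\eta_1.$$
The coefficient of $v$ in the equation for $b_i$ is $[\eta_1,b_i]/[\eta_1,v]$. Subtract this multiple of $v$ from $b_i$. The same three formulas then hold for $\eta_2$, with the modified $b_i$ in place of $a_i$ and $\alpha'$ in place of $\alpha$.

This recovers the joint covariance of $(X^\circ,\eta)$. Regressing each vertex on its parents recovers the parameter. We obtain a rational map $\psi$ with $\psi(\Sigma_{G^\circ}(\theta))=\theta$ near $\theta^*$. The leaf parameters are also regression coefficients and residual variances, so the dimension claim follows.

The identity $\Sigma_{G^\circ}(\psi(\Sigma))=\Sigma$ holds on the image of an open set of parameters. That image is Zariski dense in $V(G^\circ)$. Hence the identity holds on $V(G^\circ)$ wherever the formulas are defined.

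The map $\psi$ consists of a bounded number of rounds of matrix sums, products and inversions. At the true covariance, its scalar denominators have magnitude at least $0.04$. The inverted matrices are principal submatrices of the joint covariance, so their inverses have norm $2^{O(p)}$. Thus $\psi$ is defined and $2^{O(p)}$-Lipschitz on a ball of radius $2^{-O(p)}$. Rescaling the latent variances to one changes the Lipschitz constant by a bounded factor. ∎

### A.4 Repeated squaring

For a gadget, let $\alpha$ be its matrix of latent loadings, with one row per vertex and two columns $\alpha_1,\alpha_2$. A column outside the gadget's type is zero. Let $\beta_j$ be its column of coefficients on $u_j$.

Introduce unknowns $t_j=(x_j,y_j)^\top$ for $0\le j\le3k$. A single used at index $j$, or a pair used at indices $i\ne j$, imposes the respective equation
$$\beta_j-\alpha t_j=0,\qquad\det(\beta_i-\alpha t_i,\ \beta_j-\alpha t_j)=0.\tag{5}$$
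We use the following prototype coefficients. All listed values lie in the interior of the support of $\nu$.

| Gadget | Prototype | Equation (5) |
|---|---|---|
| Single, type $\{1\}$ | $\alpha_1=\frac14,\ \beta_j=\frac34$ | $x_j=3$ |
| Single, type $\{2\}$ | $\alpha_2=\frac14,\ \beta_j=\frac12$ | $y_j=2$ |
| Single, type $\{2\}$ | $\alpha_2=\frac34,\ \beta_j=\frac14$ | $y_j=\frac13$ |
| Pair, type $\{1\}$ | $\alpha_1=(\frac12,\frac12)^\top,\ \beta_i=\beta_j=(\frac12,-\frac12)^\top$ | $x_j=x_i$ |
| Pair, type $\{2\}$ | $\alpha_2=(\frac12,\frac12)^\top,\ \beta_i=\beta_j=(\frac12,-\frac12)^\top$ | $y_j=y_i$ |
| Pair, type $\{1,2\}$ | $\alpha_1=\beta_i=\beta_j=(\frac12,\frac12)^\top,\ \alpha_2=(\frac12,-\frac12)^\top$ | $(x_i-1)y_j=(x_j-1)y_i$ |

Consider the equations $x_0=3$ and $y_0=2$, followed by six equations for each $j=0,3,\dots,3k-3$:
$$\begin{aligned}
x_{j+1}&=x_j,& y_{j+1}&=\tfrac13,\\
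x_{j+2}&=x_j,& (x_0-1)y_{j+2}&=(x_{j+2}-1)y_0,\\
y_{j+3}&=y_{j+2},& (x_{j+3}-1)y_{j+1}&=(x_{j+1}-1)y_{j+3}.
\end{aligned}\tag{6}$$
These $6k+2$ equations give $x_{j+3}=1+3(x_j-1)^2$.

**Lemma 6 (Stable growth).** *There is an absolute constant $\varepsilon\in(0,0.01)$ with the following property. Replace each of these equations by equation (5) for a gadget of the same type whose listed coefficients are within $2\varepsilon$ of the prototype. The resulting system has a solution with*
$$x_{3k}\ge2^{2^k},\qquad|x_j|\le2\sqrt{x_{3k}}\quad(j<3k).$$

*Proof.* Solve the six equations in turn for $x_{j+1},y_{j+1},x_{j+2},y_{j+2},y_{j+3},x_{j+3}$. Each equation is affine in its new unknown, and the coefficient of that unknown does not depend on $x_j$. This is clear for a single. For the pairs, the coefficient is, up to sign:

- $\det(\beta_i,\alpha_h)$ for a pair of type $\{h\}$ that copies from index $i$;
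- $\det(\beta_0-\alpha t_0,\alpha_2)$ in the fourth equation;
- $\det(\beta_{j+1}-\alpha_2y_{j+1},\alpha_1)$ in the sixth equation.

These numbers are nonzero at the prototypes. Hence $x_{j+1},x_{j+2},y_{j+2},y_{j+3}$ are affine functions of $x_j$, and $x_{j+3}$ is a quadratic function of $x_j$. The coefficients of these functions depend continuously on the listed coefficients of eight gadgets: the six in this stage and the two that fix $t_0$. The dependence is the same at every stage.

For $x\ge5/2$ we have $1+3(x-1)^2\ge1.08x^2$. So one small $\varepsilon$, independent of $j$ and $k$, ensures that $x_0\ge5/2$ and
$$x_j\ge5/2\quad\Longrightarrow\quad|x_{j+1}|,|x_{j+2}|\le2x_j,\quad x_{j+3}\ge x_j^2.$$
Induction finishes the proof. ∎

Fix this $\varepsilon$ and put $A=\lceil16\varepsilon^{-8}\rceil$. Call $\theta^*$ *matched* if the $6k+2$ equations can be assigned distinct gadgets whose listed coefficients are within $\varepsilon$ of the required prototypes.

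**Lemma 7 (Typical parameters are matched).** *Under $\nu$, the parameter is matched with probability at least $1-e^{-k}$.*

*Proof.* For each equation in turn, inspect new gadgets of the required type until one fits. A fit constrains at most eight coefficients. Each inspection therefore succeeds with conditional probability at least $\varepsilon^8$. No type can run out before $m$ inspections have been made, so the failure probability is at most $\Pr\{\operatorname{Bin}(m,\varepsilon^8)<6k+2\}$. The mean is at least $16k$, and Chernoff's inequality bounds this probability by $e^{-2k}$. ∎

### A.5 The competing graphs

Fix a matched $\theta^*$ in the support of $\nu$, together with an assignment of gadgets. For $1\le a\le k$, obtain $H_a$ from $G_k^*$ as follows.

1. Add edges from both latent vertices to every control.
2. For each single $w$ used at index $j$, delete $u_j\to w$.
3. For each pair $(w,w')$ used at indices $i,j$, delete $u_i\to w'$ and $u_j\to w'$, and add $w'\to w$.
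4. Replace $u_*\to z_a$ by an edge from the first latent vertex to $z_a$.

The first step adds $6k+2$ edges. Each of the $6k+2$ assigned gadgets lowers the edge count by one. Therefore
$$|E(H_a)|=|E(G_k^*)|,\qquad c(H_a)=c(G_k^*),\qquad\dim\mathcal M(H_a)\le\dim\mathcal M(G_k^*).\tag{7}$$

**Lemma 8 (Imitation).** *Let $\kappa=2^{C_1k-2^k}$, with $C_1$ a large absolute constant. Let $\theta$ be a core parameter within $\varepsilon$ of the core of $\theta^*$ in every coordinate. There is a linear form $g$ in $X^\circ$, not a multiple of $u_*$, with $\operatorname{Var}_\theta(g-u_*)\le\kappa$ and the following property. For each $a$, the set $\overline{\mathcal M}(H_a)$ contains the covariance of every law in which $X^\circ$ follows $\theta$, the leaves are independent given $X^\circ$, and*
$$z_a\mid X^\circ\sim\mathcal N(bg,\omega),\qquad z_i\mid X^\circ\sim\mathcal N(b_iu_*,\omega_i)\quad(i\ne a),$$
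*where $\omega>\kappa b^2$ and $\omega_i>0$.*

*Proof.* **1. New latent variables.** Take the solution of Lemma 6 for the coefficients of $\theta$, and set
$$\xi_1=\eta_1+\sum_jx_ju_j,\qquad\xi_2=\eta_2+\sum_jy_ju_j+\rho v.$$
Suppose first that $\operatorname{Cov}(\xi_1,v)\ne0$. Choose $\rho$ so that $\xi_1$ and $\xi_2$ are uncorrelated.

Let $\bar\xi=\xi_1/x_{3k}$ and $g=\mathbb E_\theta[\bar\xi\mid X^\circ]$. By Lemma 6, the coefficients of $\bar\xi-u_*$ on $\eta_1$ and on the controls are at most $2x_{3k}^{-1/2}$ in magnitude. Thus
$$\operatorname{Var}(g-u_*)+\operatorname{Var}(\bar\xi\mid X^\circ)=\operatorname{Var}(\bar\xi-u_*)\le2^{O(p)}/x_{3k}\le\kappa.$$
The form $\mathbb E[\eta_1\mid X^\circ]$ is nonzero and uncorrelated with the controls. So $g$ is not a linear combination of controls.

Define $z_a=b\bar\xi+N_{z_a}$, where the new noise has variance $\omega-b^2\operatorname{Var}(\bar\xi\mid X^\circ)>0$. Define the other leaves by their regressions on $u_*$, using independent noises. The observed vector has the stated law, and $(X,\xi)$ is nondegenerate.

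**2. Noise forms for $H_a$.** Apply Gram–Schmidt orthogonalization to $\xi_1,\xi_2,u_0,\dots,u_{3k},v$. This leaves $\xi_1,\xi_2$ unchanged and gives permitted forms for the controls and for $v$. All these variables lie in the span of $\eta$, the controls and $v$. They are therefore uncorrelated with the structural noises of the gadgets and leaves.

Each leaf keeps its noise. For the gadgets, express each structural noise in terms of $\xi$ in place of $\eta$. This changes the coefficient column $\beta_j$ to $\beta_j-\alpha t_j$. It introduces no new parent, since every gadget that loads on $\eta_2$ already has $v$ as a parent.

Unused gadgets keep their noises. So does a used single, because (5) removes $u_j$ from its equation. For a used pair, (5) gives a nonzero combination of $N_w$ and $N_{w'}$ that involves neither $u_i$ nor $u_j$. Assign this form to $w'$. Assign to $w$ a nonzero combination of the same two noises that is uncorrelated with the first. The added edge $w'\to w$ permits this form.

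All assigned forms are pairwise uncorrelated, so Lemma 4 applies.

**3. The remaining case.** The quantity $\operatorname{Cov}(\xi_1,v)$ is an affine function, with slope one, of the coefficient of $\eta_1\to v$. The $t_j$ do not depend on this coefficient. If the covariance vanishes, perturb the coefficient, apply Steps 1 and 2, and pass to the limit. ∎

### A.6 Proof of Theorem 2

Lemma 5 and the inequality $m\ge5$ verify the hypotheses of Theorem 1. Fix a generic matched $\theta^*$ in the support of $\nu$. By Lemma 7, such parameters have probability at least $1-e^{-k}$.

Every $\Sigma\in V(G_k^*)$ has its core block in $V(G^\circ)$ and satisfies
$$\Sigma_{z_iw}\Sigma_{u_*u_*}=\Sigma_{z_iu_*}\Sigma_{u_*w}\qquad(w\ne z_i).\tag{8}$$
If $\Sigma\succ0$, these identities say that the leaves are independent given $X^\circ$, with conditional means proportional to $u_*$.

**Part (a).** Apply Lemma 8 at the true core parameter, with the true leaf coefficients and variances. This is allowed for large $k$, since $\kappa\to0$. The resulting covariance $\Sigma'\in\overline{\mathcal M}(H_1)$ violates (8), so $H_1\not\cong G_k^*$. It differs from the true law only in the conditional mean of $z_1$. Hence
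$$D(\Sigma^*\Vert\Sigma')=\frac{b^2}{2\omega}\operatorname{Var}(g-u_*)\le\kappa\le2^{-2^{k-1}}.$$
Theorem 1 and (7) give $\Sigma^*\notin\overline{\mathcal M}(H_1)$. Compactness of the sublevel sets of $D$ then makes the infimum positive.

**Part (b).** Below, $o(1)$ refers to $k\to\infty$, uniformly over the stated range of $n$ and over $\theta^*$.

**1. Fitting the core.** Let $S$ and $\Sigma^\circ$ be the sample and true core covariances. Let $\mathcal E$ be the event
$$\|(\Sigma^\circ)^{-1/2}S(\Sigma^\circ)^{-1/2}-I\|_F\le n^{-1/4}.$$
The squared norm has expectation at most $p(p+1)/n$. By Markov's inequality, $\Pr(\mathcal E^c)\le p(p+1)/\sqrt n\le(3/4)^k$ when $C$ is large.

Condition on a core sample in $\mathcal E$. Let $\widehat\Sigma$ minimize $D(S\Vert\cdot)$ over the positive-definite matrices in $V(G^\circ)$. Since $D(S\Vert\widehat\Sigma)\le D(S\Vert\Sigma^\circ)$, equation (1) gives
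$$S\preceq2\widehat\Sigma,\qquad\|\widehat\Sigma-\Sigma^\circ\|_F\le2^{O(p)}n^{-1/4}.$$
For large $C$, Lemma 5 gives $\widehat\Sigma=\Sigma_{G^\circ}(\widehat\theta)$, with $\widehat\theta$ within $\varepsilon$ of the true core parameter.

Let $g$ be the form supplied by Lemma 8 at $\widehat\theta$. It depends on the data only through the core sample. Let $\mathbf g,\mathbf u\in\mathbb R^n$ be the sample vectors of $g$ and $u_*$. They are linearly independent because $S\succ0$. Moreover,
$$\|\mathbf u\|^2\ge n/2,\qquad\|\mathbf g-\mathbf u\|^2\le2n\kappa=o(1).\tag{9}$$

**2. One improved leaf excludes every correct graph.** Let $\widehat P$ be the law that has core covariance $\widehat\Sigma$ and fits each leaf by maximum-likelihood regression on $u_*$. By (8), no positive-definite matrix in $V(G_k^*)$ has higher likelihood than $\widehat P$.

Regress the sample vector $\mathbf z$ of leaf $a$ on $\mathbf g$. Let $\widehat b$ be the coefficient and $\widehat\omega$ the mean squared residual. Call the leaf *improved* if this residual is strictly smaller than that of the regression on $\mathbf u$, and $\widehat\omega>\kappa\widehat b^2$.

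If leaf $a$ is improved, Lemma 8 gives a member of $\overline{\mathcal M}(H_a)$ with strictly higher likelihood than $\widehat P$. Every $G\cong G_k^*$ has $V(G)=V(G_k^*)$, and so $\delta_n(H_a)<\delta_n(G)$. By (7) and Theorem 1, neither penalty is larger for $H_a$ than for $G$. Hence no such $G$ minimizes either score.

**3. Each leaf is improved with probability at least $1/2-o(1)$.** Given the core sample, $\mathbf z\sim\mathcal N(b\mathbf u,\omega I_n)$, with $|b|\le1$ and $1\le\omega\le3$. Let $\bar{\mathbf g},\bar{\mathbf u}$ be the unit vectors along $\mathbf g,\mathbf u$. The regression on $\mathbf g$ has the smaller residual exactly when
$$\langle\mathbf z,\bar{\mathbf g}-\bar{\mathbf u}\rangle\,\langle\mathbf z,\bar{\mathbf g}+\bar{\mathbf u}\rangle>0.\tag{10}$$
The vectors $\bar{\mathbf g}\pm\bar{\mathbf u}$ are nonzero and orthogonal. So the two factors are independent nondegenerate Gaussian variables. The absolute mean of the first factor, divided by its standard deviation, is
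$$\frac{|b|\,\|\mathbf u\|\,\|\bar{\mathbf g}-\bar{\mathbf u}\|}{2\sqrt\omega}\le\|\mathbf g-\mathbf u\|=o(1).$$
That factor takes each sign with probability at least $1/2-o(1)$. Hence (10) has probability at least $1/2-o(1)$.

Projection onto the orthogonal complement of $\operatorname{span}(\mathbf g,\mathbf u)$ shows that $n\widehat\omega$ is at least a $\chi^2_{n-2}$ variable. Also $|\widehat b|\le\|\mathbf z\|/\|\mathbf g\|$. With probability $1-o(1)$, we have $\widehat\omega\ge1/2$ and $\|\mathbf z-b\mathbf u\|^2\le6n$. By (9), the latter bound gives $|\widehat b|\le10$. Then $\widehat\omega>\kappa\widehat b^2$.

For large $k$, each leaf is therefore improved with probability at least $1/4$. These events are independent given the core sample, so the probability that none occurs is at most $(3/4)^k$. Adding $\Pr(\mathcal E^c)$ completes the proof. ∎

### A.7 Proof of Theorem 3

We use the following case of Renegar (1992, Theorem 1.2). Consider an existential formula over the reals with $a$ quantified variables and $b$ free variables. Suppose it uses $s\ge2$ integer polynomials of degree at most $d\ge2$, with coefficients of at most $L$ bits. It is equivalent to a quantifier-free formula using at most $(sd)^{O(ab)}$ integer polynomials, of degree at most $(sd)^{O(a)}$, with coefficients of at most $(L+b)(sd)^{O(a)}$ bits.

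**1. Small values of a polynomial.** If $f$ is a nonzero integer polynomial of degree at most $R$, and $0<t<1$, then
$$\nu\{|f(\theta)|<t^R\}\le2Rt.\tag{11}$$
Indeed, a univariate polynomial with degree $j$ and leading coefficient $f_0$ has magnitude at least $|f_0|t^j$ outside $j$ intervals of length $2t$. Each coordinate under $\nu$ has density at most one. Apply this observation to the last variable, and induct on the leading coefficient, whose degree is at most $R-j$.

**2. A population gap.** There are $2^{O(r^2)}$ graphs $G$ with $c(G)\le c(G^*)$, and each has at most $r$ parameters. Let $\Delta_G(\theta)$ be the squared Frobenius distance from $\Sigma_{G^*}(\theta)$ to $\mathcal M(G)$. For admissible $\theta$, the condition $\Delta_G(\theta)<z$ says
$$\exists\,\theta'\text{ admissible for }G:\quad\|\Sigma_{G^*}(\theta)-\Sigma_G(\theta')\|_F^2<z.$$
After clearing even powers of the determinants, this formula has $O(p)$ polynomials, of degree $O(p)$ and with $O(r^2)$-bit coefficients. Eliminate the quantifiers, and write each resulting polynomial as $h(\theta,z)=\sum_jh_j(\theta)z^j$.

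Collect all nonzero $h_j$, over all these graphs, together with the polynomial $\det(I-B)$ of $G^*$. For some $R=p^{O(r)}$ with $R\ge r$, there are at most $2^R$ collected polynomials, and their degrees and bit lengths are at most $R$. Apply (11) with $t=\zeta/(2R\,2^R)$. With probability at least $1-\zeta$, every collected polynomial $f$ satisfies
$$(\zeta/2)^{O(R^2)}\le|f(\theta^*)|\le2^{O(R^2)}.$$

The truth value of the formula changes at $z=\Delta_G(\theta^*)$. So this number is a root of some nonzero polynomial $h(\theta^*,\cdot)$. If $h_i$ is its lowest nonzero coefficient, Cauchy's bound shows that every positive root is at least $|h_i|/(|h_i|+\max_j|h_j|)$. Consequently,
$$\Delta_G(\theta^*)=0\quad\text{or}\quad\Delta_G(\theta^*)\ge(\zeta/2)^{O(R^2)}.\tag{12}$$
The bound on the determinant also gives $\|\Sigma^*\|_F\le(2/\zeta)^{O(R^2)}$.

**3. Sampling.** Apply Bernstein's inequality to the entries of the whitened sample covariance, and use (1). For $n$ in the stated range, with probability at least $1-\zeta$,
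$$nD(S_n\Vert\Sigma^*)=O(p^2\log(2p/\zeta))<\lambda_n.$$
Compare any minimizer $\widehat G$ with a graph of complexity $c^\dagger$ whose family contains $\Sigma^*$. This gives
$$n\delta_n(\widehat G)+\lambda_nc(\widehat G)<\lambda_n(c^\dagger+1).$$
Thus $c(\widehat G)\le c^\dagger$ and $\delta_n(\widehat G)<r\lambda_n/n$. Equation (1) now yields
$$\Delta_{\widehat G}(\theta^*)=O\big(\|\Sigma^*\|_F^2\,r\log n/n\big).$$
For large $C$, this is below the positive bound in (12). Hence $\Delta_{\widehat G}(\theta^*)=0$, and $\widehat G\in\mathcal G_0$. ∎

## B Scope of the results

### B.1 Four pure children are not enough

Let $G^*$ consist of one latent vertex with four pure children and nonzero loadings $\alpha_1,\dots,\alpha_4$. Its family has dimension $8=p+|E(G^*)|$, and $c(G^*)=5$. Let $G$ be the latent-free graph with edges
$$3\to4,\qquad2\to1,\qquad1\to2,\qquad3\to2,\qquad4\to2.$$

Assign $X_3$ to vertex 3, the residual of $X_4$ on $X_3$ to vertex 4, and $\alpha_2X_1-\alpha_1X_2$ to vertex 1. These three forms are pairwise uncorrelated. Assign to vertex 2 any nonzero form uncorrelated with all three. Lemma 4 gives $\Sigma^*\in\overline{\mathcal M}(G)$, and $c(G)=5$.

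However, $G$ generates covariances with $\Sigma_{12}\Sigma_{34}\ne0=\Sigma_{13}\Sigma_{24}$, whereas these two products agree on $V(G^*)$. So $G\not\cong G^*$, and the conclusion of Theorem 1 fails.

### B.2 Acyclic latent-free candidates

Suppose the true graph and all candidates are acyclic and latent-free. Their families are defined by conditional independences. So whenever $\Sigma^*\notin\mathcal M(G)$, some minor vanishes on $\mathcal M(G)$ but not at $\Sigma^*$.

There are at most $4^p$ minors, and each is an integer polynomial of degree $O(p^2)$ in $\theta^*$. By (11), with probability at least $1-\zeta$, all nonzero minors have magnitude at least $(\zeta/2)^{O(p^3)}$. The minors are $2^{O(p^2)}$-Lipschitz on the unit ball around $\Sigma^*$. Hence (12) holds with exponent $O(p^3)$. Step 3 of Appendix A.7 then shows that $(2/\zeta)^{O(p^3)}$ samples suffice.

## C Related work

**Consistency of sparse representations.** Khorasani et al. (2026) introduce the model class and score studied here, building on the quasi-equivalence of Ghassami et al. (2020). They verify their identification assumption generically when the true family has a latent-free representation without reciprocal edges. Asiaee et al. (2026) prove generic identification by edge count for acyclic mixed graphs with a generically finite-to-one parameterization, and they analyze estimation on a compact parameter domain. Ng et al. (2024) prove consistency up to algebraic equivalence for a dimension-based score. These arguments compare dimensions. Theorem 1 uses the same comparison, and it additionally excludes competitors that exchange latent variables for edges, including through limits of unbounded parameters.

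**Statistical lower bounds.** Uhler et al. (2013) show that nearly unfaithful parameters can occupy a large volume. Evans (2020) relates testing power to the order of contact between two models, and gives ancestral graphs for which this order grows with the length of a discriminating path. Asiaee et al. (2026) give a lower bound for weak correlations. Theorem 2 concerns coefficients bounded away from zero and holds with high probability over their values. We know of no earlier doubly exponential sample bound for Gaussian causal structure selection.

**Sources of the techniques.** The tetrad identities and the sign of the triple product in Appendix A.2 are classical features of one-factor models (Bekker and de Leeuw, 1987). Silva et al. (2006) use pure children and tetrads for latent structure learning. Rotating two noise variables to remove an edge is the support rotation of Ghassami et al. (2020). Dörfler et al. (2024) encode arithmetic in missing edges, using a specially constructed covariance matrix. Repeated squaring is a standard source of doubly exponential quantities in real algebraic geometry; see, for example, Schaefer and Štefankovič (2022). The construction here makes the squaring occur at typical covariances, with two latent variables and no net increase in the number of edges.
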